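# Hot-Started Iterative Refinement for Network Linear Programs: Strongly Polynomial Maximum Flow in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative refinement solves a linear program (LP) by repeatedly magnifying a residual and passing it to a limited-precision solver. In experiments, hot starts make the later rounds almost free. We prove a worst-case version of this effect for network LPs with $n$ nodes and $m$ arcs, counting an addition or comparison of real numbers as one operation.

If the costs are polynomially bounded integers, all refinement rounds together take $m^{1+o(1)}$ expected operations and give an exact optimum, for arbitrary real capacities and demands. In particular, maximum flow has a randomized strongly polynomial algorithm with almost-linear expected running time. For arbitrary real costs, $O(n\log m)$ expected rounds of dual refinement suffice, so minimum-cost flow takes $n\,m^{1+o(1)}$ expected operations. To our knowledge, the best strongly polynomial bounds for general networks were $O(nm)$ and $\tilde O(m^2)$, respectively. Both algorithms always return correct answers.

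## 1 Introduction

How much more does an exact solution of an LP cost than an approximate one? Gleixner, Steffy, and Wolter (2015) compute residuals exactly, scale them by primal and dual factors $\Delta_P$ and $\Delta_D$, round them, and restart a floating-point solver from its previous state. On their benchmarks, refining to an accuracy of $10^{-50}$ adds only 3% to 7% to the average cost of the first solve. Their analysis does not explain this. It counts rounds, gives no credit for hot starts, and yields a bound that grows with the number of digits.

We show that, for network LPs, there is a solver state for which hot starting provably removes the dependence on the number of rounds. We obtain two Las Vegas algorithms. They access real data only through additions, subtractions, and comparisons, each counted as one operation.

1. Minimum-cost flow with **real capacities and demands and integer costs of size $m^{O(1)}$** can be solved exactly in $m^{1+o(1)}$ expected operations (Theorem 3.4). This includes maximum flow with real capacities.
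2. Minimum-cost flow with **all data real** can be solved exactly in $n\,m^{1+o(1)}$ expected operations (Theorem 4.2).

The first bound is optimal up to the factor $m^{o(1)}$. It improves the $O(nm)$ bound for maximum flow of King et al. (1994) and Orlin (2013). The second improves the bound $O(m\log n\,(m+n\log n))$ of Orlin (1993) whenever $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. On dense networks the exponent of $n$ drops from four to three.

The known almost-linear flow algorithms are weakly polynomial: their running times grow with the number of digits in the capacities. We use their data structures only on short numbers, and leave the real data to the refinement loop.

Section 2 reviews earlier work and states the results we use. Sections 3 and 4 treat primal and dual refinement. Section 5 covers infeasible and unbounded problems, and Section 6 concludes. Proofs are collected in Appendix A.

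## 2 Previous work

We refer to Ahuja et al. (1993) for network flows. Consider a loopless directed graph with $n$ nodes and at most $m$ arcs, where $2\le n\le m+1$. Let $A$ be its incidence matrix, so that $(Ax)_v$ is inflow minus outflow at $v$. We study

$$\min\{c^{\mathsf T}x \mid Ax=b,\ 0\le x\le u\},\tag{1}$$

where $\sum_v b_v=0$. Until Section 5, the capacities $u$ are finite.

A potential $y$ has *reduced costs* $c-A^{\mathsf T}y$. The *residual graph* of $x$ contains $e$ if $x_e<u_e$, and the reverse of $e$, with negated cost, if $x_e>0$. A feasible flow is optimal if and only if some potential makes all residual reduced costs nonnegative. Such a potential does so for every optimal flow. We write $b(K)=\sum_{v\in K}b_v$. For lengths $\ell>0$, we write $\|f\|_\ell=\sum_e\ell_e|f_e|$.

An *operation* is an addition, subtraction, or comparison of reals, a RAM instruction on $O(\log m)$-bit words, or the drawing of a random bit. A number is *short* if it has absolute value $m^{O(1)}$ and $\log^{O(1)}m$ binary digits. We may assume that $m$ exceeds any fixed constant.

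### 2.1 Iterative refinement

Gleixner and Steffy (2020) prove that refinement finds exact solutions with a number of oracle calls polynomial in the encoding length. Eifler et al. (2023) combine it with precision boosting. Graven and Nannicini (2026) show that the corrections can grow exponentially.

The frameworks of Tardos (1986) and Dadush et al. (2020) make the number of solves independent of $b$ and $c$. For optimization, this number is proportional to the number of rows times the number of columns. Each solve is charged in full.

### 2.2 Strongly polynomial flow algorithms

Tardos (1985) gave the first strongly polynomial algorithm for (1). We use her idea of fixing arcs, in a form close to that of Goldberg and Tarjan (1989). Contracting arcs of large flow is central to Orlin (1993, 2013). Dadush et al. (2026) improve the maximum-flow bound for structured networks, including those with few capacitated arcs. Strongly polynomial algorithms for general LPs have recently been announced, with much larger exponents (see arXiv:2612.15390).

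Our method borrows several further ideas:

- Decreasing a barrier along approximate minimum-ratio cycles is due to Chen et al. (2022).
- Combining this with contraction appears in the algorithm for incremental strong components of Chen et al. (2024).
- The layers in Appendix A.2 are a randomized relative of the rebuilding game of Chen et al. (2022).
- Replacing a vector update by a sampled coordinate is familiar from randomized multiplicative weights (Koufogiannakis and Young 2014).

What we add is a step that moves the right-hand side and decreases one fixed potential function, at a rate independent of the scale of the residual.

### 2.3 Limited-precision tools

We use the following published results.

**Theorem 2.1.** *For integer data, with capacities and demands bounded by $U\ge2$ and costs by $C\ge2$, an integral optimum of a feasible problem (1) can be computed in $m^{1+o(1)}\log U\log C$ time (Chen et al. 2022, van den Brand et al. 2023). For such costs, a negative cycle or an integer potential with nonnegative reduced costs can be found in $\tilde O(m\log C)$ expected time (Bernstein et al. 2022).*

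The next two data structures are deterministic, so their updates may be chosen adaptively. They apply to graphs with $O(m)$ edges, short numbers, lengths at least $m^{-O(1)}$, and polynomially many operations. There is a $\gamma=m^{o(1)}$ such that initialization and any $t$ operations take time $\gamma(m+t)$, and such that the following statements hold. We take $\gamma\ge\log^2m$. A *circulation* is any vector $d$ with $Ad=0$, without sign restrictions.

**Theorem 2.2 (minimum-ratio cycle solver, Chen et al. 2024).** *Let $q,\eta\in(0,1)$. One can store lengths $\ell$, gradients $g$, and a vector $z$, initially zero, under two operations.*

- **Update** *changes $\ell_e$ and $g_e$ for one edge, returns $z_e$, and resets $z_e$ to zero.*
- **Cycle** *either certifies that $|g^{\mathsf T}d|\le q\|d\|_\ell$ for all circulations $d$, or adds to $z$ a circulation $d$ with*
$$g^{\mathsf T}d\le-q\eta/\gamma,\qquad \|d\|_\ell\le\eta.$$
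*In the second case it lists a set of edges that includes every $e$ with $\ell_e|z_e|>\eta$.*

*If listed edges are always updated, the lists have total size at most $\gamma t$ after $t$ operations.*

This is their fully dynamic cycle structure, together with its maintenance of the flow in dynamic trees. An Update is a deletion followed by an insertion.

**Theorem 2.3 (low-diameter trees, Kyng et al. 2024).** *Let $G$ be a 2-edge-connected undirected graph of maximum degree three whose edge lengths change one at a time. One can explicitly maintain a forest $F$ with the following properties.*

1. *The vertices and edges of $F$ are copies of vertices and edges of $G$, with the same incidences and lengths.*
2. *Each vertex and each edge of $G$ has at most $\gamma$ copies.*
3. *Any two distinct vertices $v,v'$ have copies in one tree at distance at most $\gamma\operatorname{dist}_G(v,v')$.*

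Their theorem handles one distance scale. We take the disjoint union of their forests for the $O(\log m)$ relevant powers of two, and omit isolated vertices. A length change is a deletion followed by an insertion, so it removes all old copies of the edge.

## 3 Primal refinement with hot starts

In this section the costs are integers of size $m^{O(1)}$.

### 3.1 The basic algorithm

We first move all real data to the right-hand side.

**Lemma 3.1.** *In $\tilde O(m)$ expected operations, problem (1) can be reduced to a feasible problem*

$$\min\{c^{\mathsf T}x\mid Ax=b,\ x\ge0\}\tag{2}$$

*on a strongly connected graph of maximum total degree three, with $N=O(m)$ nodes, $M=O(m)$ arcs, and positive integer costs of size $m^{O(1)}$. Any optimum of (2) yields an optimum of (1) or shows that (1) is infeasible.*

*With probability at least $0.9$, the optimum $x^*$ of (2) is unique. In that case its support is a forest, and some potential $y^*$ has reduced costs $s^*$ with*

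$$s_e^*=0\ \text{ if }x_e^*>0,\qquad 1\le s_e^*\le (N+1)\|c\|_\infty\ \text{ otherwise}.$$

*Proof.* See Appendix A.1. □

For the rest of this section, $A,b,c$ refer to (2). Let $X$ be the least power of two that is at least $\max\{m^4,(N+1)\|c\|_\infty\}$. Put

$$Q=100N^2X^2,\qquad L=\Big\lceil\sqrt{\log m/\log\gamma}\,\Big\rceil,\qquad R=\lceil N^{1/L}\rceil,\qquad \alpha=2(1+\gamma)^{L+1}.$$

Choose $\ell_0$, $q$, and $\eta$, in this order, as the largest powers of two with

$$\ell_0\le\frac1{8N^3Q^2},\qquad q\le\frac1{16\alpha^2},\qquad \eta\le\frac q{10\gamma}.$$

Then $X$, $Q$, and $1/\ell_0$ are $m^{O(1)}$, while $R$, $\alpha$, $1/q$, and $1/\eta$ are $m^{o(1)}$. Also $q\le1/100$.

**The solver state.** The algorithm *freezes* arcs that it believes to lie in the support of $x^*$. Every unfrozen arc has a stored weight $\bar w_e\in[1/X,X)$ and a true weight $w_e=\bar w_e+z_e$, where $z$ is held by the cycle solver. The weights need not satisfy flow conservation.

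For an unfrozen arc, $\ell_e$ is the power of two with $1\le\ell_e\bar w_e<2$. Its gradient $g_e$ is a short number within $\eta\ell_e$ of $c_e-1/\bar w_e$. For a frozen arc, $\ell_e=\ell_0$ and $g_e=c_e$.

To *refresh* an unfrozen arc, we set $\bar w_e\leftarrow\max\{w_e,1/X\}$ and clear $z_e$. We freeze the arc if $\bar w_e\ge X$, and then update both data structures. Refreshing a frozen arc only clears $z_e$.

**The residual.** A *component* is the node set of a connected component of the frozen arcs. The residual consists of the numbers $b(K)$ over all components $K$. A round starts by setting

$$\delta=\max_K|b(K)|,\qquad \Delta_P=Q^2/\delta.$$

We round each $\Delta_Pb(K)$ towards zero and place the result on one node of $K$. We then adjust the entry of one component attaining $\delta$, so that the entries sum to zero. This gives a nonzero short integer vector $\bar b$, which stays fixed during the round. Merging components preserves the bounds

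$$\sum_K|\bar b(K)-\Delta_Pb(K)|\le2N,\qquad \sum_K|\Delta_Pb(K)|\le NQ^2.\tag{3}$$

**The router.** For a vector $r$ with sum zero, let

$$\nu(r)=\min\{\|f\|_\ell\mid Af=r\}.$$

Here $f$ has no sign restrictions. We abbreviate $\nu=\nu(\bar b)$, always for the current lengths.

**Lemma 3.2.** *There is a randomized data structure with an operation* **Sample** *that implicitly constructs a flow $f$ and a number $W$ with $Af=\bar b$ and $\|f\|_\ell\le W$. It then returns an arc $e$ and a sign $\sigma$ such that*

$$\mathbb E\big[\sigma\mathbf 1_e/\ell_e\big]=f/W,$$

*conditionally on everything before this last draw. Call an operation* good *if $W\le\alpha\nu$.*

*Suppose that the total number of operations is polynomially bounded. Length changes and the end of each round may depend on all previous random choices. Then the following hold.*

1. *In a round where $\bar b$ has $k$ nonzero entries,*
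$$\mathbb E[\#\text{samples}]\le\alpha\big(\mathbb E[\#\text{good samples}]+Rk\big).$$
2. *The expected total time is $m^{o(1)}$ times the expectation of*
$$m+\sum_{\text{rounds}}k+\#\text{samples}+\#\text{length changes}.$$

*Proof.* See Appendix A.2. □

Algorithm 1 combines these parts. The weights and both data structures pass unchanged from one round to the next. This is the hot start.

> **Algorithm 1: Hot-started primal refinement for (2)**
>
> 1. Set $\bar w_e\leftarrow1/X$ for all arcs, with no arc frozen. Initialize the data structures.
> 2. While $\delta:=\max_K|b(K)|>0$, perform a *round*. Compute $\bar b$, and repeat the following until $\max_K|b(K)|\le\delta/Q$:
>    - Call Cycle. If it adds a circulation, refresh the listed arcs. This is a *cycle step*.
>    - Otherwise obtain $(e,\sigma)$ from Sample. If $e$ is unfrozen, add $\sigma\eta/\ell_e$ to $w_e$ and refresh $e$. This is a *routing step*.
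> 3. Return the solution of $Ax=b$ supported on a spanning forest of the frozen arcs.

### 3.2 Convergence

Suppose that $x^*$ is unique. The analysis uses one function for all rounds:

$$\Phi=\sum_{e\text{ unfrozen}}\Big(s_e^*w_e+\ln\frac{2X}{w_e}\Big).$$

The algorithm cannot evaluate $\Phi$, because it does not know $s^*$. It can still decrease $\Phi$, for the following reason. By complementary slackness, the derivative of $\Phi$ in direction $x^*$ is $-\sum x_e^*/w_e$, summed over unfrozen arcs. This is essentially minus the length of $x^*$.

When no cycle step is available, the derivative along every circulation is small relative to its length. Hence any short routing of the residual is also a descent direction, even if it uses arcs backwards. The magnitude of the residual plays no role in this argument.

**Lemma 3.3.** *Suppose that $x^*$ is unique and all frozen arcs lie in its support.*

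1. *Each term of $\Phi$ is at least $s_e^*w_e\ge0$, and refreshing an arc does not increase $\Phi$.*
2. *Before its refreshes, a cycle step changes $\Phi$ by at most $-q\eta/(2\gamma)$.*
3. *Before its refresh, and given $f$ and $W$, a routing step changes $\Phi$ in expectation by at most*
$$-\frac{\eta\nu}{4W}+3q\eta.$$

*Proof.* See Appendix A.3. □

Initially $\Phi=O(m\log m)$. This single budget pays for all rounds, although there can be linearly many of them. It also makes a wrong freeze unlikely, since that would require $\Phi\ge X$.

**Theorem 3.4.** *Let $b,u$ be real and let $c$ be integral with $\|c\|_\infty=m^{O(1)}$. A Las Vegas algorithm finds an optimal flow and an optimal integer potential for (1), or determines that (1) is infeasible, in $m^{1+o(1)}$ expected operations.*

*Proof.* See Appendix A.4. □

**Corollary 3.5.** *A maximum flow and a minimum cut in a directed network with real capacities can be found in $m^{1+o(1)}$ expected operations.*

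*Proof.* Give all arcs cost zero. Add an arc from the sink to the source with cost $-1$ and capacity $\sum_eu_e$, and apply Theorem 3.4 with $b=0$. A search in the residual graph of the original network gives the cut. □

### 3.3 Arithmetic precision

Real numbers occur only in the sums $b(K)$, in the computation of $\bar b$, and in the final forest flow. A nonzero entry of $\bar b$ is found by binary search, comparing $Q^2|b(K)|$ with short integer multiples of $\delta$. Such multiples are formed by doubling and adding, so no real multiplication, division, or floor function is needed.

Every real number we form is an integer combination of the inputs with coefficients of size $m^{O(1)}$. The same is true in Section 4. On rational inputs, all numbers therefore have polynomial encoding length, and the algorithms are strongly polynomial in expectation. Their bit complexity still depends on the cost of adding the input numbers.

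## 4 Dual refinement

We now allow real costs in (1), which we assume to be feasible. Each round replaces the objective by scaled and rounded reduced costs, applies Theorem 3.4, and fixes some arcs at their bounds. Arcs not yet fixed are *free*. Residual graphs and optimality refer to the problem on the free arcs.

Call $(x,y)$ *$\epsilon$-optimal* if $x$ is feasible and every residual arc has reduced cost at least $-\epsilon$. For such a pair, the operation $\operatorname{Fix}(x,y,\epsilon)$ considers the graph of residual arcs with reduced cost at most $n\epsilon$. An arc stays free if one of its orientations lies on a directed cycle of this graph. Every other arc is fixed at its value in $x$.

The two orientations of one arc count as a cycle, so arcs are fixed only at their bounds. One computation of strong components implements Fix.

**Lemma 4.1.** *The operation $\operatorname{Fix}(x,y,\epsilon)$ preserves the set of optimal flows. Let $s^*$ be the reduced costs of any optimal potential. Every arc $e$ that stays free satisfies*

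$$|(c-A^{\mathsf T}y)_e|\le n\epsilon,\qquad |s_e^*|\le2n^2\epsilon.$$

*Proof.* See Appendix A.5. □

Fixing one arc per round would take $m$ rounds. We do better by computing reduced costs from a random basis, in the spirit of the sampling argument of Karger et al. (1995).

> **Algorithm 2: Dual refinement for a feasible problem (1)**
>
> Repeat:
>
> 1. Build a spanning forest $T$ of the free arcs greedily, in uniformly random order. Compute $y$ such that $\hat c=c-A^{\mathsf T}y$ vanishes on $T$.
> 2. By binary search, find the least $\tau\in\{0\}\cup\{|\hat c_e|:e\text{ free}\}$ for which a feasible flow $x$ satisfies, on all free arcs,
> $$\hat c_e>\tau\Rightarrow x_e=0,\qquad \hat c_e<-\tau\Rightarrow x_e=u_e.$$
> If $\tau=0$, return $x$.
> 3. Apply $\operatorname{Fix}(x,y,\tau)$ and set $\Delta_D=4n^3/\tau$.
> 4. Solve the problem on the free arcs with costs $\lfloor\Delta_D\hat c\rfloor$. Let $x'$ and $\hat y$ be the optimal flow and potential.
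> 5. Apply $\operatorname{Fix}(x',\,y+\hat y/\Delta_D,\,1/\Delta_D)$.

By Lemma 4.1, the costs in step 4 have absolute value at most $4n^4$. Theorem 3.4 therefore handles both this solve and the feasibility tests in step 2. Multiplying the comparisons in step 5 by $4n^3$ removes the division.

**Theorem 4.2.** *Algorithm 2 returns an optimal flow after $O(n\log m)$ expected rounds. Consequently, for arbitrary real $b,u,c$, a Las Vegas algorithm finds an optimal flow and potential for (1), or determines that (1) is infeasible, in $n\,m^{1+o(1)}$ expected operations.*

*Proof.* See Appendix A.6. □

## 5 Handling infeasibility and unboundedness

Feasibility of (1) is a maximum-flow problem. If the demands cannot be met, the cut from Corollary 3.5 gives a node set whose demand exceeds the capacity of its entering arcs. This is an exact Farkas certificate.

Suppose now that some capacities are infinite. Every vertex of the feasible region has entries at most

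$$\|b\|_1+\sum_{u_e<\infty}u_e.$$

Replacing infinite capacities by this number preserves feasibility. It also preserves the optimal value when that value is finite.

A feasible problem is unbounded exactly when the arcs of infinite capacity contain a negative cycle. We test this by Theorem 2.1 for short integer costs, and by the Bellman–Ford algorithm in $O(nm)$ operations for real costs. The same routines give optimal potentials from the original residual graph. Thus Theorems 3.4 and 4.2 extend to infinite capacities with the same bounds.

## 6 Conclusion

For network LPs with polynomially bounded integer costs, exactness for arbitrary real capacities and demands costs only a subpolynomial factor more than reading the input. The reason is that one potential function decreases across all refinement rounds. Real costs require an additional factor $\tilde O(n)$.

The results are asymptotic, and we have not implemented the algorithms. The factors $m^{o(1)}$ inherited from the dynamic data structures are large, and our hot start is not a simplex basis. It remains open whether the algorithms can be derandomized, whether the factor $n$ in Theorem 4.2 can be removed, and whether a similar amortization holds for general constraint matrices.

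## Appendix

## A Proofs

We repeatedly use conformal decomposition. The difference $x'-x$ of two feasible flows is a positive combination of simple cycles. Each of them is residual for $x$, and its reverse is residual for $x'$.

### A.1 Lemma 3.1

*Construction.* Let $C=\max\{1,\|c\|_\infty\}$. Replace each arc $e=(v,v')$ by a new node with demand $u_e$ and two uncapacitated arcs entering it. One comes from $v$ and costs $C+c_e$. The other comes from $v'$ and costs $C$. Decrease $b_{v'}$ by $u_e$. The two arcs carry $x_e$ and $u_e-x_e$, so the new problem is equivalent to (1).

Add a root with demand zero, and with arcs to and from every node. Give these arcs an integer cost of size $O(Cm)$ that exceeds $2C$ times the number of nodes. The problem is now feasible and strongly connected.

Suppose that (1) is feasible and an optimum uses a root arc. Decompose the difference between a flow without root arcs and this optimum. One cycle removes flow from a root arc and adds flow to none. It has negative cost, a contradiction. Hence an optimum uses a root arc exactly when (1) is infeasible.

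Replace each node of degree greater than three by a directed cycle of zero-cost arcs, with one node for each incident arc. Put its demand on one of these nodes. Let $N$ and $M$ be the resulting numbers of nodes and arcs.

Finally, replace $c_e$ by $N(20MNc_e+\xi_e)$, with the $\xi_e$ independent and uniform in $\{1,\dots,10M\}$. A simple cycle has at most $N$ arcs, so every negative residual cycle stays negative. An optimum for the new costs is thus optimal for the old ones.

*Uniqueness.* We use the isolation argument of Mulmuley et al. (1987), as applied to flows by Gamarnik et al. (2012). Call $e$ *ambiguous* if it is zero in one optimum and positive in another.

Fix all costs except $c_e$. If some optimum has $x_e=0$, then for every larger value of $c_e$ all optima have $x_e=0$. So $e$ is ambiguous for at most one value of $\xi_e$. With probability at least $0.9$, no arc is ambiguous. The optimal face is bounded because costs are positive, and distinct vertices have distinct supports. Therefore the optimum is then a single vertex, whose support is a forest.

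*The potential.* If $x^*$ is unique, every simple residual cycle that contains an arc outside the support has positive cost. That cost is a multiple of $N$. Decreasing the cost of every arc outside the support by one therefore creates no negative cycle. Shortest-path distances from an added source, joined to all nodes at cost zero, give $y^*\in[-N\|c\|_\infty,0]^N$ with the stated reduced costs. □

### A.2 Lemma 3.2

The graph of (2) is strongly connected, so its underlying undirected graph is 2-edge-connected. We maintain the forest $F$ of Theorem 2.3 throughout all rounds. A flow on $F$ maps to a flow on the graph whose length is no greater.

*Routing a sparse demand.* Let $r$ be an integer vector with sum zero and $t$ nonzero entries. Call their nodes *terminals*. In each tree of $F$, take the smallest subtree containing all its copies of terminals. Split it at these copies and at its branching vertices. This gives $O(\gamma t)$ edge-disjoint paths, which we call *segments*.

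Form an undirected graph with one edge per segment, and identify copies of the same terminal. Distances between terminals in this graph are at most $\gamma$ times their true distances. Solve the transshipment problem for $r$ on it by Theorem 2.1. By path decomposition, this gives an integer flow on the segments that routes $r$ and has length at most $\gamma\nu(r)$.

With dynamic trees (Sleator and Tarjan 1983), the subtrees are found by adding one copy at a time and marking its path to the part already marked. The whole computation takes $t\,m^{o(1)}$ time when $r$ is short.

*Layers.* For a round with support size $k$, let $h\le L$ be least with $R^h\ge k$. Then $R^h\le Rk$. We keep flows $f_h,\dots,f_0$ on $F$, each stored as a set of edge-disjoint segments. Identifying these flows with their images in the graph, put

$$r_j=\bar b-A(f_h+\dots+f_{j+1}).$$

The operation $\operatorname{Rebuild}(j)$ replaces $f_j$ by a routing of $r_j$ as above, and sets $f_{j-1},\dots,f_0$ to zero. Afterwards the layers together route $\bar b$. Each round starts with $\operatorname{Rebuild}(h)$.

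When an edge leaves $F$, we drop its flow in every layer and keep the flow on all other edges. This splits at most one segment per layer. It changes each $r_j$ only at the two endpoints of the edge.

Sample draws a fresh $J\in\{0,\dots,h\}$ with $\Pr[J\ge j]=R^{-j}$ and performs $\operatorname{Rebuild}(J)$. Let $f$ be the image of the sum of the layers, and let $W$ be the sum of their lengths in $F$. Choose a layer $j$ and a forest edge $a$ with probability $\ell_a|f_j(a)|/W$. Return the corresponding arc, with the sign of this flow along it. The required expectation follows directly.

Dynamic trees support labelling the edges of a segment, finding its length, and selecting an edge by cumulative length. We also keep a balanced tree of segment weights. A split or a draw then takes polylogarithmic time.

*Length of the layers.* Write $\beta=\lfloor\log_2\nu\rfloor$ for the current lengths. Both $\nu$ and $1/\nu$ are $m^{O(1)}$, so $\beta$ stays in an interval of length at most $\gamma$. Let $\beta_j$ be its value at the last rebuild of level at least $j$, and put

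$$\mu_j=\max_{i\ge j}\beta_i,\qquad \mu_{h+1}=-\infty.$$

Let $W_j$ be the length of layer $j$ just after that rebuild. Its length has not increased since, because a length change removes the old copies of the edge. No higher layer has been rebuilt since either. The triangle inequality for $\nu(\cdot)$ gives

$$W_j\le\gamma\Big(2^{\mu_0+1}+\sum_{i>j}W_i\Big).$$

By induction,

$$W\le(1+\gamma)^{h+1}2^{\mu_0+1}.\tag{4}$$

Since all lengths are at least $\ell_0$, this also shows that all layer flows and all $r_j$ are short. If $\mu_0\le\beta$ at the start of a Sample operation, the same holds after its rebuild. By (4), that operation is good.

*Proof of point 1.* Let $S_j$ be the expected number of Sample operations in the round that start with $\mu_j\le\beta$. Thus $S_{h+1}$ counts all samples, and $S_0$ counts only good ones. We follow the changes of $\mu_j$.

- If $\mu_{j+1}\le\beta<\mu_j$ and $J\ge j$, then $\mu_j$ drops to $\beta$. The expected total decrease is therefore at least $R^{-j}(S_{j+1}-S_j)$.
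- An increase requires $\mu_j<\beta$ and $J\ge j$, and is at most $\gamma$. The expected total increase is therefore at most $\gamma R^{-j}S_j$.

Both estimates use only that $J$ is independent of the past. The total decrease exceeds the total increase by at most $\gamma$. Hence

$$S_{j+1}\le(1+\gamma)S_j+\gamma R^j.$$

It follows that $S_{j+1}+R^h\le(1+\gamma)(S_j+R^h)$, and so

$$S_{h+1}\le(1+\gamma)^{h+1}(S_0+R^h)\le\alpha(S_0+Rk).$$

*Proof of point 2.* A rebuild of level $h$ has $k$ terminals. It occurs once at the start of the round, and with probability $R^{-h}\le1/k$ per sample.

For $j<h$, the vector $r_j$ is zero after any rebuild of level greater than $j$. Its support consists of endpoints of forest edges removed since then. After a given removal, the expected number of draws $J=j$ before the first draw $J>j$ is $R-1$. So one removal contributes at most $2LR$ terminals to later rebuilds, in expectation.

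Theorem 2.3 bounds the number of removals by $\gamma(m+\#\text{length changes})$. Discarding a segment is charged to its creation. This proves the time bound. □

### A.3 Lemma 3.3

Before each step, $\ell_e|z_e|\le\eta$. Every unfrozen arc therefore satisfies

$$|w_e-\bar w_e|\le\eta\bar w_e,\qquad \frac1X<\ell_e<2X,\qquad \frac{\ell_e}3\le\frac1{w_e}\le\frac{\ell_e}{1-\eta}.\tag{5}$$

*Point 1.* A step changes $w_e$ by at most $\eta\bar w_e$. Thus $1/(2X)\le w_e\le2X$ at all times, and the logarithmic terms are nonnegative. Freezing removes a nonnegative term. Raising $w_e$ to $1/X$ does not increase its term, because $s_e^*-1/w_e\le0$ for $w_e\le1/X$.

*The gradient.* Let $\phi_e=s_e^*-1/w_e$ on unfrozen arcs, and $\phi_e=0$ on frozen arcs. Then $|\phi_e|\le2X$. On unfrozen arcs, $|1/w_e-1/\bar w_e|\le2\eta\ell_e$. On frozen arcs, $s_e^*=0$ by assumption. Hence every arc satisfies

$$|\phi_e-(g-A^{\mathsf T}y^*)_e|\le3\eta\ell_e.$$

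For every circulation $d$, this gives

$$|\phi^{\mathsf T}d-g^{\mathsf T}d|\le3\eta\|d\|_\ell.\tag{6}$$

We have $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. By (5), every vector $d$ with $\|d\|_\ell\le\eta$ therefore satisfies

$$\Phi(w+d)-\Phi(w)\le\phi^{\mathsf T}d+2\eta^2.\tag{7}$$

*Point 2.* By (6) and (7), the change is at most $-q\eta/\gamma+5\eta^2\le-q\eta/(2\gamma)$.

*Point 3.* In a routing step, Cycle has returned its certificate. By (6),

$$|\phi^{\mathsf T}d|\le2q\|d\|_\ell\quad\text{for every circulation }d.\tag{8}$$

We construct a comparison flow $p=p^1+p^2+p^3$ with $Ap=\bar b$.

Let $p^1$ equal $\Delta_Px^*$ on unfrozen arcs and zero on frozen arcs. Its net inflow into each component $K$ is $\Delta_Pb(K)$. The round has not ended, so one of these numbers exceeds $Q$ in absolute value. Complementary slackness and (5) give

$$\|p^1\|_\ell\ge Q/X=100N^2X,\qquad \phi^{\mathsf T}p^1\le-\tfrac13\|p^1\|_\ell.\tag{9}$$

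The support of $x^*$ is a forest containing all frozen arcs. Removing an unfrozen arc $e$ from one of its trees leaves two parts, each a union of components. Thus $x_e^*$ is the absolute value of a sum of numbers $b(K)$. By (3), $p_e^1\le NQ^2$, and so $\|p^1\|_1\le N^2Q^2$.

Let $p^2$ route the rounding errors $\bar b(K)-\Delta_Pb(K)$ along a spanning tree of the graph obtained by contracting the components. By (3), $\|p^2\|_1\le2N^2$. Both $\|p^2\|_\ell$ and $|\phi^{\mathsf T}p^2|$ are therefore at most

$$4N^2X\le\|p^1\|_\ell/25.$$

The remaining demand $\bar b-A(p^1+p^2)$ sums to zero on each component. Its $1$-norm is at most

$$2NQ^2+2N^2Q^2+4N^2\le8N^2Q^2.$$

Let $p^3$ route it on the frozen forest. Then $\phi^{\mathsf T}p^3=0$ and $\|p^3\|_\ell\le8N^3Q^2\ell_0\le1$.

Together with (9), these estimates give $\|p\|_\ell\le1.05\|p^1\|_\ell$ and

$$\phi^{\mathsf T}p\le-\big(\tfrac13-\tfrac1{25}\big)\|p^1\|_\ell\le-0.27\|p\|_\ell.$$

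Now $f-p$ is a circulation and $\|p\|_\ell\ge\nu$. By (8) and $q\le1/100$,

$$\phi^{\mathsf T}f\le-(0.27-2q)\|p\|_\ell+2qW\le-\nu/4+2qW.$$

The random vector $d=\sigma\eta\mathbf 1_e/\ell_e$ has length $\eta$ and expectation $\eta f/W$. Its entries on frozen arcs do not affect $\Phi$. By (7), the expected change is at most

$$-\frac{\eta\nu}{4W}+2q\eta+2\eta^2\le-\frac{\eta\nu}{4W}+3q\eta.\qquad\square$$

### A.4 Theorem 3.4

*Total support of the residuals.* A component contributes to $\bar b$ only if $|b(K)|\ge\delta/Q^2$. Each round decreases $\delta$ by a factor of at least $Q$. Hence a fixed node set $K$ contributes in at most three rounds before it is merged. Fewer than $2N$ node sets ever occur as components. In every execution,

$$\sum_{\text{rounds}}k\le6N.\tag{10}$$

We keep the components in a union–find structure and the numbers $|b(K)|$ in a heap. Forming all vectors $\bar b$ then takes $\tilde O(m)$ operations.

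*One attempt.* Initially $\Phi\le M(1+\ln(2X^2))$. Define

$$\bar\Phi=M\big(1+\ln(2X^2)\big)+2RN,\qquad S=\Big\lceil\frac{20\gamma\bar\Phi}{q\eta}\Big\rceil.$$

Both numbers are $m^{1+o(1)}$. An attempt applies Lemma 3.1 and runs Algorithm 1 for at most $S$ steps. There are $O(\gamma S)$ refreshes, and all inputs to the data structures remain short even if a wrong arc is frozen. By Theorem 2.2, Lemma 3.2, and (10), an attempt takes $m^{1+o(1)}$ expected operations.

*Success probability.* Condition on costs for which $x^*$ is unique. For the analysis, also stop the run as soon as a step gives weight at least $X$ to an arc outside the support of $x^*$. In that case, stop before the refreshes of the step. Lemma 3.3 then applies to every step taken.

Let $t_c$, $t_r$, and $t_g$ be the expected numbers of cycle steps, routing steps, and good routing steps in the stopped run. Summing conditional expectations over the bounded number of steps gives

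$$\mathbb E[\Phi_{\rm end}]\le\Phi_{\rm start}-\frac{q\eta}{2\gamma}t_c-\frac{\eta}{4\alpha}t_g+3q\eta\,t_r.$$

Lemma 3.2 and (10) give $t_g\ge t_r/\alpha-6RN$. Since $1/(4\alpha^2)\ge4q$, we obtain

$$\mathbb E[\Phi_{\rm end}]+\frac{q\eta}{2\gamma}(t_c+t_r)\le\bar\Phi.$$

Both terms on the left are nonnegative. By Markov's inequality, the stopped run reaches $S$ steps with probability at most $0.1$. The additional stopping rule implies $\Phi_{\rm end}\ge X$, so it applies with probability at most $\bar\Phi/X\le0.1$.

Including the probability of uniqueness, an attempt therefore terminates with all frozen arcs in the support of $x^*$ with probability at least $0.7$. At termination, $b(K)=0$ for all components. As shown in Appendix A.3, each unfrozen arc of the support carries the absolute value of a sum of these numbers. So no such arc exists, and the algorithm returns $x^*$.

*Verification.* We check that the returned flow is nonnegative and, by Theorem 2.1, that its residual graph has no negative cycle. If the attempt reaches its step limit or fails a check, we start an independent one. The expected number of attempts is constant, and only optimal flows are accepted.

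Lemma 3.1 then gives the answer for (1). One more application of Theorem 2.1 gives an integer potential. □

### A.5 Lemma 4.1

Let $x^*$ be any optimal flow, and decompose $x^*-x$ conformally. Each cycle has nonpositive cost, because its reverse is residual for $x^*$. It has at most $n$ arcs, each of reduced cost at least $-\epsilon$. Hence each of them has reduced cost at most $n\epsilon$.

So every arc on which $x$ and $x^*$ differ stays free. This shows that Fix preserves all optimal flows. An arc that stays free has an orientation with reduced cost in $[-\epsilon,n\epsilon]$, which gives the first bound.

We next show that every residual arc $a$ of $x$ has $s^*(a)\ge-n\epsilon$. If $s^*(a)<0$, then $a$ is not residual for $x^*$. It therefore lies on a cycle of the decomposition. All arcs of this cycle have $s^*\le0$, because their reverses are residual for $x^*$. Their sum is the cost of the cycle, which is at least $-n\epsilon$. This proves the claim.

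Finally, an arc that stays free has an orientation $a$ on a simple residual cycle of cost at most $n^2\epsilon$. Applying the claim to the other arcs of the cycle gives

$$-n\epsilon\le s^*(a)\le n^2\epsilon+(n-1)n\epsilon\le2n^2\epsilon.\qquad\square$$

### A.6 Theorem 4.2

The pair in step 3 is $\tau$-optimal by construction. The pair in step 5 is $(1/\Delta_D)$-optimal, because rounding changes each scaled cost by less than one. By Lemma 4.1, all optimal flows are preserved. If $\tau=0$, the returned flow is optimal.

*Progress in one round.* Let $E$ be the set of free arcs at the start of a round. Before $T$ is drawn, choose an optimal potential, with reduced costs $s^*$. It remains optimal when arcs are fixed. If $E$ is empty, the algorithm returns. Otherwise put

$$\theta=\max_{e\in T}|s_e^*|.$$

For a free arc $e$, the difference $\hat c_e-s_e^*$ is a signed sum of entries of $s^*$ along a path in $T$. Its absolute value is at most $(n-1)\theta$.

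If $|\hat c_e|>(n-1)\theta$, then $s_e^*$ is nonzero and has the sign of $\hat c_e$. Every optimal flow is then at the bound prescribed in step 2. Hence $\tau\le(n-1)\theta$. If $\tau>0$, Lemma 4.1 shows that each arc still free after step 5 satisfies

$$|s_e^*|\le2n^2/\Delta_D=\tau/(2n)<\theta.\tag{11}$$

*Counting rounds.* The rank of an arc set is the size of a spanning forest. Let $E(t)$ contain each arc of $E$ independently with probability $t$, and define

$$\Psi(E)=\int_0^1\mathbb E[\operatorname{rank}E(t)]\,\frac{dt}t.$$

The expected rank is at most $\min\{tm,n\}$, so $\Psi(E)\le n(1+\ln m)$. The function $\Psi$ is monotone, and $\Psi(E)\ge1$ for nonempty $E$.

Generate the random order by independent uniform keys in $[0,1]$. Let $T(E)$ be the greedy forest. An arc belongs to it exactly when the arcs with smaller keys do not connect its endpoints. Therefore

$$\Psi(E)-\Psi(E\setminus e)=\int_0^1\Pr\big[(E\setminus e)(t)\text{ does not connect the ends of }e\big]\,dt=\Pr[e\in T(E)].\tag{12}$$

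Order $E=\{e_1,e_2,\dots\}$ by nonincreasing $|s_e^*|$, and let $D_j=\{e_1,\dots,e_j\}$. If $e_i\in T(E)$, then also $e_i\in T(E\setminus D_{i-1})$ for the same keys. A union bound and (12) give

$$\Pr[T\cap D_j\ne\emptyset]\le\Psi(E)-\Psi(E\setminus D_j).$$

Take the largest $j\ge0$ for which the right-hand side is at most $1/2$. Then $j<|E|$. With probability at least $1/2$, the forest misses $D_j$, so that $\theta\le|s^*_{e_{j+1}}|$. By (11), the round then returns or fixes all of $D_{j+1}$. In the latter case $\Psi$ decreases by more than $1/2$.

The expected number of rounds is thus at most $4n(1+\ln m)+2$. Each round makes $O(\log m)$ calls to Theorem 3.4 and performs $\tilde O(m)$ further operations. One initial call decides feasibility. A final Bellman–Ford computation on the full residual graph gives an optimal potential in $O(nm)$ operations. The expected total is $n\,m^{1+o(1)}$. □
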